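# Counting Preferences from Noisy Choice Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst sees choices made by imperfectly maximizing one of $K$ unknown preferences, and estimates $K$ by trading off the number of preferences against the number of unexplained choices. Which tradeoffs recover $K$? The main theorem of Liang (2018) proposes an interval of them. I show that (a) the theorem is false as stated, even in the interior of that interval; (b) one counting inequality and the law of large numbers prove recovery on a corrected interval, which for $K\ge2$ contains every parameter value at which the stated theorem is true; and (c) the same argument gives recovery on the original interval, apart from one boundary case, if the estimator is modified.

## 1 Introduction

Consider a decision-maker who has $K$ preferences over a finite set $X$, and who errs with probability at most $p$ on each choice. An analyst observes $n$ choices and wants to learn $K$. Liang (2018) proposes charging $1$ for each inferred preference and $\lambda$ for each unexplained choice, and reporting the cheapest number of preferences, $K^*_\lambda$. Her guarantee depends on a *differentiation parameter* $d$, which measures how often the $K$ preferences visibly conflict.

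> **Stated claim** (Liang, 2018, Theorem 1). Put $\overline p=d(1-p)^K$. If $\tilde p\in[p,\overline p]$ and $\lambda=1/(\tilde pn)$, then $\Pr(K^*_\lambda=K)\to1$ as $n\to\infty$.

This claim cannot be proved at full strength, because it is false. Section 2 gives a counterexample with three alternatives. The purpose of this paper is to determine exactly where the claim holds, and to prove it there by a short argument.

Sections 3 and 4 set out the model. The main result, in Section 5, proves recovery for $p<\tilde p<p^\dagger$, with an explicit $p^\dagger$. The original argument encodes the data as a hypergraph, studies its colorings, compares it with an auxiliary randomly thinned graph, and applies concentration bounds. None of this is needed. There are finitely many candidate sets of preferences, so it suffices to compare the probabilities with which they fail to explain a *single* observation.

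Section 6 shows that the corrected interval is exact, and that a modified estimator works on the original one. Section 7 discusses earlier work. All proofs are in the appendix, and the proof of the main result consists of Sections A.1 and A.2 alone.

## 2 Example

Let $X=\{a,b,c\}$. The decision-maker has two preferences, which share a second choice:
$$a\,P_1\,c\,P_1\,b,\qquad b\,P_2\,c\,P_2\,a.$$
Half of the time he faces $X$, and is equally likely to use either preference. A quarter of the time he faces $\{b,c\}$ and uses $P_1$. Otherwise he faces $\{a,c\}$ and uses $P_2$. With probability $p=1/4$ he errs, and maximizes instead an ordering $Q$ that ranks $c$ first. The observations have these probabilities:

| | $(a,X)$ | $(b,X)$ | $(c,X)$ | $(c,\{a,c\})$ | $(c,\{b,c\})$ |
|---|---|---|---|---|---|
| without errors | 4/16 | 4/16 | 0 | 4/16 | 4/16 |
| with errors | 3/16 | 3/16 | 2/16 | 4/16 | 4/16 |

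No ordering explains both $(a,X)$ and $(c,\{a,c\})$, or both $(b,X)$ and $(c,\{b,c\})$. Error-free data splits almost entirely into such pairs, so $d=1/2$ (Section 5.1 gives the definition). The stated claim therefore promises recovery of $K=2$ for all $\tilde p\in[1/4,\,9/32]$.

Now consider the data with errors. One ordering misses a member of each conflicting pair, so it leaves probability at least $6/16$ unexplained, and $Q$ attains this. Two orderings miss one of the three choices from $X$, so they leave at least $2/16$, and $\{P_1,P_2\}$ attains this. Three orderings explain everything. After multiplication by $\tilde p$, the costs of one, two and three preferences converge to
$$\tilde p+\tfrac{6}{16},\qquad 2\tilde p+\tfrac2{16},\qquad 3\tilde p.$$
For every $\tilde p\in(1/4,\,9/32]$ the first is strictly smallest. Hence $\Pr(K^*_\lambda=2)\to0$.

The step that fails is Lemma 2 in Liang's Appendix B.2. Counting conflicts gives a lower bound on what one ordering *leaves unexplained*, here $6/16$. The lemma treats this as a lower bound on what is *gained* by allowing a second ordering, here only $4/16$.

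## 3 Framework

The model is Liang's. A *preference* is a strict linear ordering of the finite set $X$, and $\mathscr P$ is the set of all preferences. The decision-maker has a set $\mathcal P\subseteq\mathscr P$ of $K\ge1$ preferences.

To generate an observation, a nonempty choice set $A\subseteq X$ is drawn from a distribution $\pi$. A preference is then drawn from a distribution $\mu^*_A$ on $\mathcal P$, which may depend on $A$. This preference passes through a Markov kernel $G_A$ on $\mathscr P$ that leaves each preference unchanged with probability at least $1-p$, where $0\le p<1$. The analyst records $(x,A)$, where $x$ is the best element of $A$ under the resulting preference.

Write $\nu$ for the distribution of $(x,A)$, and $\nu^*$ for its distribution when the kernel is omitted. Then
$$\nu\ \ge\ (1-p)\,\nu^*. \tag{1}$$
The data $D_n$ is a multiset of $n$ independent draws from $\nu$. Error-free data $D_n^*$ is drawn in the same way from $\nu^*$.

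## 4 Analysis of the Data

A nonempty set $\mathcal Q\subseteq\mathscr P$ *explains* $(x,A)$ if some member of $\mathcal Q$ ranks $x$ first in $A$. Let $\varepsilon(D,\mathcal Q)$ count the observations in $D$ that $\mathcal Q$ does not explain. For $1\le k\le|\mathscr P|$, put $\varepsilon_k(D)=\min_{|\mathcal Q|=k}\varepsilon(D,\mathcal Q)$.

**Definition 4.1.** $K^*_\lambda(D)$ is the smallest minimizer of $k+\lambda\varepsilon_k(D)$.

Throughout, $\lambda=1/(\tilde pn)$ for a fixed $\tilde p>0$. I write $L(\mathcal Q)$ for the probability that $\mathcal Q$ fails to explain one draw from $\nu$, and $L^*(\mathcal Q)$ for the same probability under $\nu^*$.

## 5 Recovery of the Number of Preferences

### 5.1 Baseline: Error-Free Choice

**Definition 5.1.** Observations $(x_1,A_1),\dots,(x_K,A_K)$ form a *$K$-violation* (of independence of irrelevant alternatives) if the $x_i$ are distinct and all belong to $A_1\cap\dots\cap A_K$.

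**Definition 5.2.** Let $g(D)$ be the maximum number of disjoint $K$-violations in the multiset $D$. The *differentiation parameter* is
$$d=d(\pi,\mu^*)=\liminf_{n\to\infty}\ \mathbb E[g(D^*_n)]/n.$$

Thus $0\le d\le1/K$. Recovery rests on one property of $d$.

**Lemma 1.** *If $|\mathcal Q|=k<K$, then $L^*(\mathcal Q)\ge(K-k)\,d$.*

### 5.2 Main Case: Choice with Error

**Theorem 1.** *Define*
$$p^\dagger=\begin{cases}\infty & K=1,\\ (1-2p)\,d & K=2,\\ (1-p)\,d-p & K\ge3.\end{cases}$$
*If $p<\tilde p<p^\dagger$, then $\Pr(K^*_\lambda(D_n)=K)\to1$ as $n\to\infty$.*

The idea is to compare every candidate set with the true set $\mathcal P$, at a price of $\tilde p$ per preference. The true set leaves probability at most $p$ unexplained, so no extra preference is worth its price. By (1) and Lemma 1, a smaller set leaves at least $(1-p)d$ unexplained for each preference it saves. Subtracting what $\mathcal P$ itself leaves unexplained gives $p^\dagger$.

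When $K=1$ or $p=0$, Theorem 1 covers the whole interior of the stated interval. When $K\ge2$ and $p,d>0$, we have $\overline p-p\le p^\dagger<\overline p$. The first inequality holds because
$$\overline p\le(1-p)d\le p^\dagger+p. \tag{2}$$
For the second, $\overline p-p^\dagger=dp^2$ if $K=2$, while $\overline p\ge d(1-Kp)>(1-p)d-p$ if $K\ge3$, since $(K-1)d<1$.

## 6 Can the Interval Be Widened?

### 6.1 The Original Estimator

No part of the stated interval outside Theorem 1 can be retained when $K\ge2$.

**Proposition 1.** *Fix $K\ge2$, $d\in(0,1/K]$, $p\in[0,1)$, and a positive $\tilde p\ge p$ that does not satisfy $p<\tilde p<p^\dagger$. There is a model with parameters $K,d,p$ in which $\Pr(K^*_\lambda(D_n)=K)$ does not tend to $1$. If $\tilde p>p^\dagger$, there is one in which it tends to $0$.*

The difference matters even when errors are rare. For $K=3$, $d=0.1$ and $p=0.05$, the stated interval is about $[0.05,\,0.086]$, but $p^\dagger=0.045$. Recovery can then fail with probability tending to one at every point of the stated interval.

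For $K=1$, Theorem 1 omits only the endpoint $\tilde p=p$, which is settled at the end of Section A.3.

### 6.2 A Threshold Estimator

The example suggests testing the number of unexplained choices rather than its decrements. Define
$$\widehat K(D_n)=\min\{k\ge1:\ \varepsilon_k(D_n)\le\tilde pn+n^{2/3}\}.$$

**Proposition 2.** *Suppose $\tilde p\ge p$, and either $K=1$ or $\tilde p<(1-p)d$. Then $\Pr(\widehat K(D_n)=K)\to1$. In particular, this holds for every positive $\tilde p\in[p,\overline p]$ unless $K\ge2$, $p=0$ and $\tilde p=d$.*

Some exception is unavoidable for any estimator. Fair coin flips between two alternatives arise both from $(K,p,d)=(2,0,\tfrac12)$ and from $(K,p,d)=(1,\tfrac12,1)$, and $\tilde p=\tfrac12$ lies in the stated interval for both.

## 7 Related Literature

### 7.1 Multiple Preferences

The closest work is Liang (2018). The model, the estimator $K^*_\lambda$ and the parameter $d$ are hers. So are two ideas used here: $k$ orderings explain at most $k$ members of a $K$-violation, and only errors escape the true preferences. What I add is the single-observation argument, the exact interval with its counterexamples, and Proposition 2.

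I know of no other proof or earlier correction of her theorem. My statements concern the version of August 15, 2018, which I have not compared with the journal text (Liang, 2019). I recall, but could not verify, that her 2016 draft assumed a stronger differentiation condition involving $2p$. If so, it anticipates the allowance made here for what $\mathcal P$ leaves unexplained.

Her estimator interpolates between Houtman and Maks (1985), who fit one preference and discard observations, and Kalai, Rubinstein and Spiegler (2002), who add preferences until nothing is discarded. Seror (2026) recovers preference types from panel data by spectral methods, under different assumptions.

### 7.2 Estimating the Size of a Model

The statistical tools are standard. Inequality (1) is a contamination model in the sense of Huber (1964). Passing from a sample objective to its expectation over finitely many candidates is the usual consistency argument in discrete stochastic optimization; see Kleywegt, Shapiro and Homem-de-Mello (2002). Choosing the smallest model that fits within a tolerance, as $\widehat K$ does, is an established way to count mixture components; see Henna (1985).

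## 8 Conclusion

Conflicts in choice data show that small sets of preferences fit badly. A penalized estimator needs more, namely that they fit sufficiently *worse* than a set of the true size. Making this comparison for a single observation gives a short proof of recovery, together with the exact upper limit on the price of a preference.

---

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

An ordering that explained two members $(x_i,A_i)$ and $(x_j,A_j)$ of a $K$-violation would rank each of $x_i,x_j$ above the other. So $\mathcal Q$ misses at least $K-k$ members of every $K$-violation, and $\varepsilon(D_n^*,\mathcal Q)\ge(K-k)\,g(D^*_n)$. The left side has expectation $nL^*(\mathcal Q)$. Take expectations, divide by $n$, and let $n\to\infty$. $\square$

### A.2 Proof of Theorem 1

The estimate $K^*_\lambda(D_n)$ is the size of a set minimizing $\tilde p\,|\mathcal Q|+\varepsilon(D_n,\mathcal Q)/n$. By the law of large numbers, this converges to $\tilde p\,|\mathcal Q|+L(\mathcal Q)$ for each of the finitely many $\mathcal Q$. It therefore suffices to show that
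$$L(\mathcal Q)-L(\mathcal P)>(K-k)\,\tilde p\qquad\text{whenever }k=|\mathcal Q|\ne K. \tag{3}$$
Since $\mathcal P$ explains every error-free observation, (1) and Lemma 1 give
$$L(\mathcal P)\le p,\qquad\qquad L(\mathcal Q)\ge(K-k)(1-p)\,d\quad\text{for }k<K. \tag{4}$$

*If $k>K$*, the left side of (3) is at least $-p>-\tilde p\ge(K-k)\tilde p$.

*If $k<K$ and $K\ge3$*, it is at least $(K-k)(1-p)d-p\ge(K-k)p^\dagger>(K-k)\tilde p$.

*If $k=1$ and $K=2$*, write $\mathcal Q=\{Q\}$. By (1), the observations explained by $\mathcal P$ but not by $Q$ have probability at least $(1-p)L^*(\mathcal Q)$. An observation explained by $Q$ but not by $\mathcal P$ requires an error at a choice set where $Q$ disagrees with both members of $\mathcal P$. At such sets $Q$ misses every error-free choice, so their total $\pi$-probability is at most $L^*(\mathcal Q)$. Hence
$$L(\mathcal Q)-L(\mathcal P)\ge(1-p)L^*(\mathcal Q)-pL^*(\mathcal Q)\ge(1-2p)\,d>\tilde p.$$
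The second inequality uses Lemma 1 and $1-2p>0$, which holds because $p^\dagger>0$. $\square$

### A.3 Proof of Proposition 1

The first lemma computes $d$ in the examples, and the second detects failure of recovery.

**Lemma 2.** *Let $\delta>0$. Suppose that some set of $K-1$ preferences has $L^*=\delta$. Suppose also that there are $K$-violations $V_1,\dots,V_r$ such that $\nu^*(z)\ge m(z)\,\delta/r$ for every observation $z$, where $m(z)=\#\{s:z\in V_s\}$. Then $d(\pi,\mu^*)=\delta$.*

*Proof.* Lemma 1 gives $d(\pi,\mu^*)\le\delta$. Fix $\delta'\in(0,\delta)$. With probability tending to one, each $z$ occurs at least $m(z)\lfloor\delta'n/r\rfloor$ times in $D_n^*$. In that event $g(D^*_n)\ge r\lfloor\delta'n/r\rfloor$. Thus $d(\pi,\mu^*)\ge\delta'$. $\square$

**Lemma 3.** *Suppose $|\mathcal Q|=K-1$, $L(\mathcal Q)<1$, and*
$$L(\mathcal Q)-L(\mathcal R)\le\tilde p\qquad\text{for all }\mathcal R\text{ with }|\mathcal R|=K. \tag{5}$$
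*Then $\Pr(K^*_\lambda(D_n)=K)$ does not tend to $1$. If all the inequalities (5) are strict, it tends to $0$.*

*Proof.* Let $F$ be the set of distributions on the support of $\nu$ that satisfy (5) when used in place of $\nu$. Let $\nu_n$ be the empirical distribution of $D_n$. If $\nu_n\in F$, then $\varepsilon_{K-1}(D_n)-\varepsilon_K(D_n)\le\tilde pn$, so $K$ is not the smallest minimizer. With strict inequalities, the law of large numbers gives $\Pr(\nu_n\in F)\to1$.

In general, $F$ is convex and contains $\nu$, so $\sqrt n(\nu_n-\nu)\in F-\nu$ implies $\nu_n\in F$. A point mass on an observation explained by $\mathcal Q$ satisfies (5) strictly, as do all nearby distributions. Hence $F-\nu$ has nonempty interior in the hyperplane of vectors summing to zero. By the multinomial central limit theorem, $\sqrt n(\nu_n-\nu)$ converges in law to a nondegenerate Gaussian on that hyperplane. Therefore $\liminf_n\Pr(\nu_n\in F)>0$. $\square$

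Below, *erring toward $Q$* means replacing the sampled preference by $Q$ with probability exactly $p$. Unspecified parts of rankings are arbitrary.

**Case 1: $\tilde p=p<p^\dagger$.** The only choice set is $X=\{x_0,\dots,x_K\}$. Preference $P_i$ ranks $x_i$ first. Each of $P_1,\dots,P_{K-1}$ has probability $d$, and $P_K$ has probability $1-(K-1)d\ge d$. The differentiation parameter is $d$, by Lemma 2 applied to $\{P_2,\dots,P_K\}$ and the single violation $\{(x_i,X)\}_{i=1}^K$.

The decision-maker errs toward an ordering that ranks $x_0$ first. Each of $x_1,\dots,x_K$ is then chosen with probability at least $(1-p)d>p$, and the count of $x_0$ is $\mathrm{Bin}(n,p)$. So with probability tending to $1/2$, all $K+1$ counts exceed $pn$. In that event $\varepsilon_K(D_n)>\tilde pn$ and $\varepsilon_{K+1}(D_n)=0$, so $K$ is not a minimizer.

In the remaining cases $\tilde p\ge p^\dagger$. I construct a model and a set $\mathcal Q$ of size $K-1$ such that $L(\mathcal Q)=(1-p)d<1$ and
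$$L(\mathcal Q)-L(\mathcal R)\le\max\{p^\dagger,\ (1-p)d/2\}\qquad\text{whenever }|\mathcal R|=K. \tag{6}$$
By (2), $(1-p)d/2\le(p^\dagger+p)/2$. So the right side of (6) is at most $\tilde p$, and is strictly smaller if $\tilde p>p^\dagger$. Lemma 3 then completes the proof.

**Case 2: $\tilde p\ge p^\dagger$ and $K=2$.** Use the model of Section 2 with general $p$, and with
$$\pi(X)=d,\qquad\pi(\{a,c\})=\pi(\{b,c\})=(1-d)/2.$$
Let $\mathcal Q=\{Q\}$, so that $L^*(\mathcal Q)=d$ and $L(\mathcal Q)=(1-p)d$. Each member of the two conflicting pairs has $\nu^*$-probability at least $d/2$. By Lemma 2, the differentiation parameter is $d$.

Any two orderings miss one of the three choices from $X$. Hence $L(\mathcal R)\ge\min\{pd,\ (1-p)d/2\}$, which gives (6).

**Case 3: $\tilde p\ge p^\dagger$ and $K\ge3$.** Let $h,i,l$ range over $\{1,2,3\}$, let $j$ range over $\{1,2\}$, and put $j'=3-j$. The alternatives are the six $a_{ij}$, together with $b_1,\dots,b_K$ and $e_1,e_2$. There are six equally likely choice sets,
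$$A_{ij}=\{a_{ij},\,e_{j'}\}\ \cup\ \{a_{hj'}:h\ne i\}\ \cup\ \big(\{b_1,\dots,b_K\}\setminus\{b_i\}\big).$$
Define orderings by their top alternatives:

- $P_i$ begins $b_i,\ a_{i1},\ a_{i2}$, for $i\le3$.
- $P_t$ begins $b_t$, for $4\le t\le K$.
- $Q_j$ begins $e_j,\ a_{1j},\ a_{2j},\ a_{3j}$.

The true set is $\mathcal P=\{P_1,\dots,P_K\}$. At $A_{ij}$ the decision-maker uses the following weights, and errs toward $Q_{j'}$.

| ordering | choice from $A_{ij}$ | weight under $\mu^*_{A_{ij}}$ |
|---|---|---|
| $P_i$ | $a_{ij}$ | $1-(K-2)d\ \ge 2d$ |
| $P_h$, for $h\le3$, $h\ne i$ | $b_h$ | $d/2$ each |
| $P_t$, for $t\ge4$ | $b_t$ | $d$ each |
| $Q_j$ | $a_{ij}$ | $0$ |
| $Q_{j'}$ | $e_{j'}$ | $0$ |

Let $\mathcal Q=\{Q_1,Q_2\}\cup\{P_t:t\ge4\}$. It misses only the choices in the second row, so $L^*(\mathcal Q)=d$ and $L(\mathcal Q)=(1-p)d$.

For each $j$ and each permutation $(h,i,l)$ of $(1,2,3)$, the observations
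$$(a_{ij},A_{ij}),\qquad(a_{lj'},A_{lj'}),\qquad(b_h,A_{ij}),\qquad(b_t,A_{ij})\ \text{ for }t\ge4$$
form a $K$-violation, since their $K$ distinct chosen alternatives all lie in $A_{ij}\cap A_{lj'}$. This gives twelve violations. An observation from the first, second or third row of the table belongs to four, one or two of them, respectively. Its $\nu^*$-probability is at least $4d/12$, $d/12$ or $2d/12$, respectively. By Lemma 2, the differentiation parameter is $d$.

Finally, at each $A_{ij}$ the table lists $K+1$ distinct alternatives, each chosen with conditional probability at least $\min\{p,(1-p)d/2\}$. Any $K$ orderings miss one of them. Hence $L(\mathcal R)\ge\min\{p,(1-p)d/2\}$, which gives (6). $\square$

*The endpoint for $K=1$.* Here $d=1$, so $\tilde p=p$ lies in the stated interval when $0<p\le1/2$. If $p<1/2$, the model of Case 1 again refutes the claim. If $p=1/2$, the claim holds trivially. The best member of a set of $k$ orderings explains at least a fraction $1/k$ of what the set explains, so $\varepsilon_1-\varepsilon_k\le(k-1)n/k\le(k-1)\tilde pn$ for $k\ge2$. Thus $K^*_\lambda=1$ on every data set.

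### A.4 Proof of Proposition 2

The bounds (4) do not involve $\tilde p$. By the first, $\varepsilon(D_n,\mathcal P)$ is binomial with mean at most $\tilde pn$ and variance at most $n$. Chebyshev's inequality gives $\Pr(\widehat K>K)\le n^{-1/3}$. By the second, each of the finitely many nonempty $\mathcal Q$ with $|\mathcal Q|<K$ has $L(\mathcal Q)\ge(1-p)d>\tilde p$. The law of large numbers gives $\Pr(\widehat K<K)\to0$.

For the last sentence of the proposition, let $K\ge2$ and $0<\tilde p\le d(1-p)^K$. Then $\tilde p<(1-p)d$ unless $p=0$ and $\tilde p=d$. $\square$
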